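# How Far Is Sign Feedback from Time-Optimal? Sharp Ratios for Finite-Time Stabilization of the Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares finite-time stabilizing feedbacks with the time-optimal control, one initial state at a time. The system is the Dirichlet heat equation on a bounded smooth domain, with a control $|u|\le 1$ acting on the whole domain and a matched perturbation $|f(t)|\le\delta<1$. Put $m=1/(1-\delta)$. First, the worst-case ratio of the settling time of the sign feedback to the minimal time is exactly $1+2m$. Switching the feedback on at a suitable state-dependent time lowers the ratio to exactly $1+m$. Second, no memoryless pointwise law, even a time-varying or discontinuous one, guarantees a ratio below $1+2m$ for all its trajectories. Third, a sign feedback with an internal model has ratio $m+\sqrt{m^2+1}$, which is optimal among controllers satisfying a weak locality condition. Without perturbations, the three constants are $3$, $2$ and $1+\sqrt2$, in every dimension.

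## I. Introduction

This paper studies the speed of the set-valued feedback $u\in-\operatorname{sign}y$ for the perturbed heat equation. Fenza, Labbadi and Ouzahra [1] show that it rejects bounded matched perturbations and stabilizes the equation in finite time. In our normalization, their estimate of the settling time is $m\|y_0\|_\infty$. For $y_0\in L^2$, they leave the system uncontrolled for an arbitrary time $\theta>0$ before applying the feedback.

That waiting period serves only to make the state bounded, but it raises a question. Can doing nothing for a while be *faster* than pushing toward zero at full strength? More generally, how much time does the sign feedback lose against the best control of the same amplitude, and can a comparably simple feedback lose less?

The sign feedback is a classical tool for proving that parabolic minimal time problems are feasible [2]; see [3] for the theory of such problems. For finite-dimensional norm-invariant systems, the unit feedback is exactly time-optimal [4]. Nearly time-optimal feedbacks built from the value function are given in [5]. The closest results we know are those of Fedorov and Ovseevich, who design feedbacks of dry-friction type for oscillators [6] and for a string [7]. Their feedbacks are asymptotically time-optimal for large initial states. The worst-case ratio used below comes from online algorithms [8], and was applied to distributed linear-quadratic design in [9]. We know of no earlier determination of such a ratio for finite-time stabilization of a parabolic equation.

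Our contributions concern control on the whole domain and are the following.

- **The sign feedback and waiting.** The ratio of the sign feedback is $1+2m$. Waiting can help, and the best rule for choosing $\theta$ has ratio $1+m$ (Theorem III.4).
- **Pointwise laws.** Every law $u\in G(t,x,y(t,x))$ has ratio at least $1+2m$, when all its trajectories are counted (Theorem III.5). The sign feedback is therefore optimal in this class.
- **Memory.** We construct a controller with ratio $m+\sqrt{m^2+1}$. No controller that is local in the sense of Definition 3 does better (Theorem III.6).

The upper bounds follow from comparison arguments of the kind used in [1], [2]. The lower bounds use free solutions that imitate a prescribed profile on a ball and then become uniformly small on the entire domain. A controller that reacts to such a profile has pushed in the wrong direction by the time it disappears.

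### Notations

- $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded smooth domain containing $0$, and $B_R=B(0,R)$.
- $S(t)$ is the Dirichlet heat semigroup. It preserves positivity and contracts $L^\infty$.
- $\mathcal Lv=v_t-\Delta v$, and $v$ is *caloric* if $\mathcal Lv=0$. An example is $b(t,x)=|x|^2+2nt$.
- $\operatorname{sign}0=[-1,1]$, and $\operatorname{sat}_c$ is the projection of $\mathbb R$ onto $[-c,c]$.

## II. Problem Statement

Consider the system
$$
y_t=\Delta y+u+f(t)\ \text{ in }(0,\infty)\times\Omega,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0\in L^2(\Omega), \tag{1}
$$
under the following standing assumptions.

- $(\mathbf H_1)$ The control is measurable and $|u(t,x)|\le1$.
- $(\mathbf H_2)$ The perturbation is measurable and $|f(t)|\le\delta$, where $\delta\in[0,1)$ is given.

We put $m=1/(1-\delta)$ and call $(y_0,f)$ an *input*. The system in [1] has this form after writing $u$ for the applied source $a(x)u$ and dividing by the gain $\rho$. Solutions are mild solutions. They have the usual energy regularity and are continuous for $t>0$.

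Split the state into the uncontrolled response and the effect of the control:
$$
y=w+z,\qquad w(t)=S(t)y_0+\int_0^tS(t-s)f(s)\,ds,\qquad z(t)=\int_0^tS(t-s)u(s)\,ds .
$$
Note that $|z(t,x)|\le t$. The *minimal time* is
$$
T^*(y_0,f)=\inf\{T\ge0:\ y(T)=0\text{ for some }u\text{ satisfying }(\mathbf H_1)\}.
$$
The control in this benchmark may use all of $y_0$ and the future of $f$. After reaching zero it can stay there with $u=-f$.

**Definition 1.** A control strategy is *$K$-competitive* if, for every input, every trajectory it produces vanishes for all $t\ge KT^*(y_0,f)$. Its *ratio* is the infimum of these $K$, and is $+\infty$ if there are none.

**Definition 2.** A *pointwise law* is a family of nonempty intervals
$$G(t,x,\sigma)=[g_-(t,x,\sigma),\,g_+(t,x,\sigma)]\subset[-1,1],$$
where $g_\pm$ are Borel, $g_-$ is lower semicontinuous in $\sigma$, and $g_+$ is upper semicontinuous in $\sigma$. Its trajectories are the solutions of (1) with $u\in G(t,x,y(t,x))$ a.e.

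This class contains $-\operatorname{sign}\sigma$, and more generally the Filippov regularization of any Borel function of $(t,x,\sigma)$ bounded by $1$.

**Definition 3.** A *controller* is any map from inputs to controls satisfying $(\mathbf H_1)$. It is *local* if for all $r,\eta>0$ there is $t_0>0$ such that, for $0<t\le t_0$, $B(x,r)\subset\Omega$, and any two inputs,
$$
|w-\tilde w|\le e^{-r/t}\ \text{ on }(0,t]\times B(x,r)\quad\Longrightarrow\quad |z(t,x)-\tilde z(t,x)|\le\eta t .
$$

**Remark 1.** Locality says that, for short times, the effect of the control at $x$ is nearly insensitive to distant changes and to exponentially small nearby changes. It allows memory and communication between points. The idea of imposing locality on closed-loop responses comes from system level synthesis [10].

## III. Main Results

### A. Comparison and well-posedness

The two lemmas of this subsection are standard.

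**Lemma III.1.** *Let $D$ be $\Omega$ or a ball in $\Omega$. Let $v\in C([s,T];L^2(D))\cap L^2(s,T;H^1(D))$ be continuous for $t>s$, with $\mathcal Lv\in L^2$. Assume that $v(s)\le0$ and that $\mathcal Lv\le0$ a.e. on $\{v>0\}$.*

1. *If $v\le0$ on $(s,T)\times\partial D$, then $v\le0$.*
2. *If $D=B(x_0,R)$ and $v\le\beta$ for some $\beta\ge0$, then $v(t,x_0)\le2n\beta(t-s)/R^2$.*

*Proof.* For (1), testing with $v^+$ shows that $\|v^+(t)\|_{L^2}$ is nonincreasing. For (2), apply (1) to $v-\beta R^{-2}b(t-s,x-x_0)$. ∎

**Lemma III.2.** *For every perturbation, a pointwise law has a global trajectory from every initial time and every $L^2$ state. The trajectory is unique if $G(t,x,\cdot)$ is a nonincreasing graph.*

*Proof.* Work on a time interval of length one. The set $U$ of controls satisfying $(\mathbf H_1)$ is convex, compact and metrizable in the weak $L^2$ topology. The solution map $u\mapsto y_u$ is continuous from $U$ to strong $L^2$. The set
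$$\Phi(u)=\{v\in U:\ v\in G(\cdot,\cdot,y_u)\text{ a.e.}\}$$
is nonempty and convex.

Let $u_k\rightharpoonup u$ and $v_k\rightharpoonup v$ with $v_k\in\Phi(u_k)$. Along a subsequence, $y_{u_k}\to y_u$ a.e. Semicontinuity and Fatou's lemma give $g_-(\cdot,\cdot,y_u)\le v\le g_+(\cdot,\cdot,y_u)$. Thus $\Phi$ has closed graph, and the Kakutani–Fan–Glicksberg theorem gives a fixed point. Concatenation gives a global trajectory. Uniqueness follows from Lemma III.1(1), applied to the difference of two trajectories. ∎

Suppose that $u\in-\operatorname{sign}y$ for $t>s$. Applying Lemma III.1(1) to $\pm y-(\|y(s)\|_\infty-(t-s)/m)^+$ gives the estimate of [1]:
$$
y(t)=0\qquad\text{for }t\ge s+m\|y(s)\|_\infty. \tag{2}
$$
Since $y(s)$ is bounded for $s>0$, it follows that $T^*<\infty$.

If some control gives $y(T)=0$, then $w(T)=-z(T)$, so
$$
\|w(T)\|_\infty\le T. \tag{3}
$$
By continuity of $w$ in $L^2$, the set of $T\ge0$ satisfying (3) is closed. Hence it contains $T^*$ and has a least element $\widehat T\le T^*$.

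### B. Free solutions that disappear at a prescribed time

For $\ell>0$, the change of variables
$$
y\mapsto\ell^{-2}y(\ell^2t,\ell x),\qquad u\mapsto u(\ell^2t,\ell x),\qquad f\mapsto f(\ell^2t)
$$
transforms (1) into the same problem on $\Omega_\ell=\ell^{-1}\Omega$. It preserves $(\mathbf H_1)$, $(\mathbf H_2)$ and all ratios of times. The lower bounds are proved on $\Omega_\ell$ with $\ell$ small, and $S(t)$ then denotes the semigroup of $\Omega_\ell$.

Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on some ball $B_{r_0}$. Put $\chi_\ell(x)=\chi(\ell x)$. We use two facts about it.

First, fix $\alpha\in\mathbb R$ and $f$. By Lemma III.1(2), applied with both signs, the uncontrolled response to $(\alpha\chi_\ell,f)$ satisfies
$$
w(t,x)\to\alpha+\int_0^tf(s)\,ds\qquad\text{locally uniformly as }\ell\to0. \tag{4}
$$

Second, suppose that $y_0=(1+\delta)\tau\chi_\ell+h_0$ and that $f=-\delta$ on $(0,\tau)$. The control $u=\delta-(1+\delta)S(t)\chi_\ell$ takes values in $[-1,\delta]$. On $[0,\tau]$ it produces the state $(1+\delta)(\tau-t)S(t)\chi_\ell+S(t)h_0$. By (2),
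$$
T^*(y_0,f)\le\tau+m\|S(\tau)h_0\|_\infty. \tag{5}
$$

The next lemma is a Runge-type statement; see [11] for Runge approximation of caloric functions. What we need in addition is smallness on the *whole* domain at a later time. This is in the spirit of the lack of null controllability on unbounded domains [12].

**Lemma III.3.** *Let $p=1$ or $p=b$, and let $0<s<s'$. For $h_0\in C_c^\infty(\Omega_\ell)$ and $h(t)=S(t)h_0$, consider the inequalities*
$$
|h-p|\le\eta\ \text{ on }[0,s]\times B_R,\qquad |h|\le\eta\ \text{ on }[s',\infty)\times\Omega_\ell. \tag{6}
$$

1. *For fixed $R,\eta>0$ and all small $\ell$, (6) holds for some $h_0$ bounded independently of $\ell$.*
2. *There is $r>0$ such that, for all small $\ell$, (6) holds for some $h_0$ with $R=r/\ell$ and $\eta=e^{-r/\ell^2}$.*

*Proof.* Constants below are independent of $k$, $N$ and $\ell$.

*Step 1: Building blocks.* For $k\ge0$, $\xi\in\mathbb R$ and $\operatorname{Re}t>-1$, set
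$$
H_k(t,\xi)=\frac1{\Gamma(k+\frac12)}\int_{\mathbb R}\lambda^{2k}e^{-(1+t)\lambda^2}\cos(\lambda\xi)\,d\lambda .
$$
These functions are caloric, and even and entire in $\xi$. They satisfy $H_k(t,0)=(1+t)^{-k-1/2}$, and $|H_k(t,\xi)|\le H_k(t,0)$ for real $t$. Also
$$
H_0=(1+t)^{-1/2}e^{-\xi^2/(4(1+t))},\qquad H_k=\frac{\Gamma(\frac12)}{\Gamma(k+\frac12)}(-\partial_t)^kH_0 .
$$
Since $k!\,\Gamma(\frac12)/\Gamma(k+\frac12)\le2^k$, Cauchy's estimate on $t$-circles of radius $\frac12$ gives
$$
|H_k|+|\partial_\xi H_k|\le C4^ke^{-c\xi^2}\qquad(0\le t\le s'). \tag{7}
$$

*Step 2: One space variable.* Let $q(t,\xi)$ be $1$ or $\xi^2+2t$, and write $\zeta=1/(1+t)$. Choose disjoint closed discs $D_0,D_1\subset\mathbb C$ as follows:

- $D_0=\{|\zeta|\le a\}$, with $1/(1+s')<a<1/(1+s)$;
- $D_1$ lies in the right half-plane and contains $[1/(1+s),1]$ in its interior.

Define $F=0$ near $D_0$ and $F(\zeta)=\zeta^{-1/2}q(\zeta^{-1}-1,0)$ near $D_1$.

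The Bernstein–Walsh theorem [13, Theorem 6.3.1] concerns a function holomorphic near a compact set with connected complement. It provides polynomials of degree at most $N$ that approximate the function on that set with uniform error $C\vartheta^N$, for some $\vartheta\in(0,1)$. Let $P_N=\sum_{k\le N}c_k\zeta^k$ approximate $F$ on $D_0\cup D_1$ in this way. Cauchy's estimate on $D_0$ gives $|c_k|\le C\vartheta^Na^{-k}$.

Put $q_N=\sum_{k\le N}c_kH_k$. Using $a(1+s')>1$ and (7), we get
$$
|q_N(s',\xi)|\le C\vartheta^N,\qquad |q_N|+|\partial_\xi q_N|\le C(4/a)^Ne^{-c\xi^2}\quad(0\le t\le s').
$$
The function $\phi(t)=(q_N-q)(t,0)=\zeta^{1/2}(P_N-F)(\zeta)$ is bounded by $C\vartheta^N$ on a fixed complex $\nu$-neighborhood of $[0,s]$. As $q_N-q$ is caloric, even and entire in $\xi$, its Taylor series gives, for $0\le t\le s$,
$$
|(q_N-q)(t,\xi)|=\Big|\sum_{j\ge0}\frac{\phi^{(j)}(t)\,\xi^{2j}}{(2j)!}\Big|
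\le C\vartheta^N\sum_{j\ge0}\frac{j!\,\xi^{2j}}{\nu^j(2j)!}\le C\vartheta^Ne^{\xi^2/\nu}.
$$

*Step 3: Several variables.* The polynomial $p$ is a finite sum of products of functions $q(t,x_i)$, with one factor for each coordinate. Replace every factor by its approximant. We obtain a caloric function $p_N$ and constants $A,\gamma,c>0$ such that, for $N\ge1$,
$$
\begin{aligned}
|p_N-p|&\le Ae^{-\gamma N+A|x|^2}&&(0\le t\le s),\\
|p_N(s',x)|&\le Ae^{-\gamma N},\\
|p_N|+|\nabla p_N|&\le e^{AN-c|x|^2}&&(0\le t\le s').
\end{aligned} \tag{8}
$$

*Step 4: Cutoff.* Take $h_0=\chi_\ell p_N(0)$. The function $\mathcal L(\chi_\ell p_N)=-2\nabla\chi_\ell\cdot\nabla p_N-p_N\Delta\chi_\ell$ is supported in $|x|\ge r_0/\ell$. For small $\ell$, Duhamel's formula therefore gives
$$
|h-\chi_\ell p_N|\le s'e^{AN-cr_0^2/\ell^2}\qquad\text{on }[0,s']\times\Omega_\ell. \tag{9}
$$
For assertion (1), fix $N$ large and let $\ell\to0$. For assertion (2), take $N=\lfloor cr_0^2/(2A\ell^2)\rfloor$ and choose $r>0$ with
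$$r<\min(r_0,cr_0^2/2),\qquad r+Ar^2<\gamma cr_0^2/(2A).$$
In both cases, (8) and (9) give the first inequality of (6), and the second one at $t=s'$. The second persists because $S(t)$ contracts $L^\infty$. ∎

### C. The sign feedback and the effect of waiting

As in [1], take $u=0$ for $t\le\theta$ and $u\in-\operatorname{sign}y$ for $t>\theta$. Denote the settling time by $T_\theta$.

**Theorem III.4.**

1. *If $T$ satisfies (3), for instance $T=T^*$ or $T=\widehat T$, then*
$$T_\theta\le(1+m)T+m(T-\theta)\qquad\text{for }0\le\theta\le T .$$
2. *For every $\varepsilon>0$ there is an input with $y_0\in C_c^\infty(\Omega)$, $\|y_0\|_\infty\le\varepsilon$ and $T^*>0$ such that*
$$T_\theta\ge(1+m-\varepsilon)T^*+m(T^*-\theta)^+\qquad\text{for all }\theta\ge0 .$$

*Consequently, the sign feedback ($\theta=0$) has ratio $1+2m$. The rule $\theta=\widehat T$ has ratio $1+m$, and no rule for choosing $\theta$ has a smaller one.*

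*Proof.* (1) We have $|w(T)|\le T$ and $|z(T)|\le T-\theta$. Apply (2) with $s=T$.

(2) Fix $0<\eta<1/7$ and a radius $R$, specified below. On $\Omega_\ell$, take $h$ from Lemma III.3(1) with $p=1$, $s=1-\eta$ and $s'=1$. Set
$$
y_0=(1+\delta)\chi_\ell-4h_0,\qquad f=-\delta\text{ on }(0,1),\qquad f=\delta\text{ on }(1,\infty).
$$
By (5), $T^*\le1+4m\eta$.

For $t\le1$ we have $y+4h\le1+\delta+(1-\delta)t\le2$. Hence $y<0$ on $[0,1-\eta]\times B_R$, and $u=1$ there as soon as $t>\theta$. Thus, on $B_R$,
$$
u\ge\underline u(t):=1_{\{\theta<t<1-\eta\}}-1_{\{t>1-\eta\}} .
$$
Consider
$$v=1+\delta+\int_0^t(\underline u+f)\,ds-(y+4h).$$
For small $\ell$ it satisfies $v(0)=0$, $\mathcal Lv\le0$ and $v\le4+4t$ on $B_R$. By Lemma III.1(2), we can choose $R$, depending only on $\eta,m,n$, so that $v(t,0)\le\eta$ for $t\le1+2m$. Since $|h|\le\eta$ for $t\ge1$,
$$
y(t,0)\ge1+(1-\theta)^+-7\eta-\frac{t-1}m\qquad(1\le t\le1+2m).
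$$
Therefore $T_\theta\ge1+m+m(1-\theta)^+-7m\eta$. Together with $T^*\le1+4m\eta$, this gives
$$
T_\theta\ge(1+m)T^*+m(T^*-\theta)^+-C(m)\eta .
$$
Assertion (1) gives $T^*\ge T_0/(1+2m)\ge1/(1+2m)$. The error term is thus at most $\varepsilon T^*$ when $\eta$ is small. In the original variables $\|y_0\|_\infty=O(\ell^2)$, which is at most $\varepsilon$ for small $\ell$. ∎

**Remark 2.** The rule $\theta=\widehat T$ is causal: it switches the feedback on at the first time when $\|y(t)\|_\infty\le t$. It does require a switching signal that depends on the whole domain.

### D. Optimality among pointwise laws

**Theorem III.5.** *Every pointwise law has ratio at least $1+2m$.*

The idea is that a competitive law must remove large negative states quickly. We show it a sequence of such states, all produced by a disappearing free solution, so that it builds up a large positive state. It must remove that state quickly too, and the argument can be repeated with the opposite sign.

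*Proof.* Let $G$ be $K$-competitive. Competitiveness persists when $K$ increases, and $1+2m\ge3$, so it suffices to treat $K>2$. On $\Omega_\ell$ the law becomes $G_\ell(t,x,\sigma)=G(\ell^2t,\ell x,\ell^2\sigma)$.

Say that $M\ge0$ has property $(P_\pm)$ if, for every $R$ and all sufficiently small $\ell$, there is a $G_\ell$-trajectory $\bar y$ on $[1,K]$, with perturbation $\pm\delta$, such that
$$
\pm\bar y(1)\ge M\text{ on }B_R,\qquad \bar y(K)=0,\qquad|\bar y|\le2K .
$$
Let $\mathcal M$ be the set of numbers having both properties. Every trajectory from $y_0=0$ vanishes, because $T^*=0$. Hence $0\in\mathcal M$.

If $M$ has $(P_+)$, apply Lemma III.1(2) to $M-(1-\delta)(t-1)-\bar y$ at the point $(K,0)$, and let $R\to\infty$. This gives
$$
\overline M:=\sup\mathcal M\le(1-\delta)(K-1). \tag{10}
$$

**Claim.** *If $M$ has $(P_\mp)$ and $0\le M'<1+\delta+M/(K-1)$, then $M'$ has $(P_\pm)$.*

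The claim implies $\overline M\ge1+\delta+\overline M/(K-1)$. With (10), this gives $(1-\delta)(K-2)\ge1+\delta$, that is, $K\ge1+2m$.

It remains to prove the claim. Replacing $G$ by $-G(t,x,-\sigma)$ preserves competitiveness and exchanges the two properties. So assume that $M$ has $(P_-)$.

*Step 1: Parameters.* For $Q>K$, an integer $J\ge1$ and $\eta>0$, define
$$
t_j=Q^{j-J}\quad(0\le j\le J),\qquad I_j=[t_j,Kt_j]\quad(0\le j<J),\qquad\tau=1-m\eta,
$$
$$
Z_0=-2t_0,\qquad Z_{j+1}=Z_j+Mt_j-2\eta-2(Q-K)t_j .
$$
The intervals $I_j$ are disjoint, and
$$
Z_J=-2Q^{-J}+\big(M-2(Q-K)\big)\frac{1-Q^{-J}}{Q-1}-2J\eta .
$$
Choose $Q$ close to $K$, then $J$ large, then $\eta$ small, so that
$$
\tau>Kt_{J-1},\qquad Z_J+(1+\delta)\tau-3\eta\ge M'. \tag{11}
$$
Given $R$, choose $\varepsilon>0$ with $\varepsilon b(1,\cdot)\le\eta$ on $B_R$. Then choose $R'\ge R$ with
$$
\varepsilon R'^2\ge2K+M+2+\max_j|Z_j|. \tag{12}
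$$

*Step 2: The input.* For small $\ell$ there is $y_0=(1+\delta)\tau\chi_\ell+h_0$, with $\|S(\tau)h_0\|_\infty\le\eta$, whose free evolution $\omega(t)=S(t)y_0$ satisfies
$$
0\le\omega-(\varepsilon b-Z_j-Mt_j)\le2\eta\qquad\text{on }I_j\times B_{R'},\quad0\le j<J. \tag{13}
$$
Indeed, use Lemma III.3(1) on $B_{R'}$ to obtain

- $h^j$, for $p=1$, $s=Kt_j$ and $s'=\min(t_{j+1},\tau)$;
- $h^b$, for $p=b$, $s=Kt_{J-1}$ and $s'=\tau$.

Put $h_0=\varepsilon h_0^b+\sum_{j<J}\alpha_jh_0^j$, where the coefficients solve the triangular system
$$\sum_{i\ge j}\alpha_i=\eta-Z_j-Mt_j-(1+\delta)\tau .$$
They do not depend on the accuracy chosen in the lemma. Taking that accuracy high enough and using (4) gives the stated properties.

Let $f=-\delta$ on $(0,1)$ and $f=\delta$ afterward. By (5), $T^*(y_0,f)\le1$.

*Step 3: The trajectory.* For any control, $v=y-\omega$ satisfies $|\mathcal Lv|\le2$ and $|v|\le2t$. We construct a $G_\ell$-trajectory by induction so that
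$$
(v+\varepsilon b)(t_j)\ge Z_j\qquad\text{on }B_{R'}. \tag{14}
$$
Any trajectory on $[0,t_0]$ satisfies this for $j=0$. Suppose that the trajectory is constructed up to $t_j$, with $j<J$.

Apply $(P_-)$ at scale $\ell\sqrt{t_j}$ with radius $R'/\sqrt{t_j}$, and rescale. For small $\ell$, we obtain a $G_\ell$-trajectory $\bar y$ on $I_j$, with control $\bar u$ and perturbation $-\delta$, such that
$$
\bar y(t_j)\le-Mt_j\text{ on }B_{R'},\qquad\bar y(Kt_j)=0,\qquad|\bar y|\le2K .
$$
Choose Borel representatives with $\bar u\in G_\ell(t,x,\bar y)$ everywhere. For $t\in I_j$, define
$$
\widetilde G(t,x,\sigma)=\begin{cases}\{\bar u(t,x)\},&x\in B_{R'}\text{ and }\sigma<\bar y(t,x),\\ G_\ell(t,x,\sigma),&\text{otherwise.}\end{cases}
$$
This is a pointwise law: semicontinuity at $\sigma=\bar y$ holds because $\bar u\in G_\ell(t,x,\bar y)$. Continue $y$ over $I_j$ as a $\widetilde G$-trajectory, using Lemma III.2.

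By (13) and (14), $y(t_j)\ge-Mt_j\ge\bar y(t_j)$ on $B_{R'}$. By (12), (13) and $v\ge-2$, we have $y\ge2K\ge\bar y$ on $I_j\times\partial B_{R'}$. Inside this cylinder, $\mathcal L(\bar y-y)=0$ a.e. where $\bar y>y$. Lemma III.1(1) gives $y\ge\bar y$ on $I_j\times B_{R'}$. The modification of the law is thus never used, and $y$ is a $G_\ell$-trajectory.

In particular, $y(Kt_j)\ge0$ on $B_{R'}$. Now consider, on $[Kt_j,t_{j+1}]\times B_{R'}$, the function
$$
Z_j+Mt_j-2\eta-2(t-Kt_j)-v-\varepsilon b,
$$
where $y$ is continued by any $G_\ell$-trajectory. It is nonpositive initially by (13), and on the lateral boundary by (12). Its image under $\mathcal L$ is nonpositive. Lemma III.1(1) gives (14) for $j+1$.

*Step 4: Conclusion.* For small $\ell$, (4) gives $\omega(1)\ge(1+\delta)\tau-2\eta$ on $B_R$. By (14) for $j=J$ and by (11),
$$
y(1)\ge Z_J+(1+\delta)\tau-3\eta\ge M'\qquad\text{on }B_R .
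$$
Continue $y$ for $t>1$ by any $G_\ell$-trajectory. Since $T^*\le1$, competitiveness gives $y(K)=0$. By (3), $|w(t)|\le T^*+\delta(t-T^*)\le t$ for $t\ge1$, so $|y|\le2K$ on $[1,K]$. Thus $M'$ has $(P_+)$. ∎

### E. An optimal local controller with memory

The loss in Theorem III.5 comes from the accumulated effect $z$ of the control. A controller can compute $z$ by running a copy of the plant, as in internal model control [14], and can then limit it. Put
$$
K_*=m+\sqrt{m^2+1},\qquad\kappa=\delta+\frac{1-\delta}{K_*},
$$
and consider
$$
\begin{cases}
u\in-\operatorname{sign}\big(z+\operatorname{sat}_{\kappa t}(y-z)\big),\\
z_t=\Delta z+u,\qquad z|_{\partial\Omega}=0,\qquad z(0)=0.
\end{cases} \tag{15}
$$
This feedback is causal. It uses the bound $\delta$, but not $f$ or $T^*$.

**Theorem III.6.** *The closed-loop system (1), (15) has a unique solution for every input. The resulting controller is local and $K_*$-competitive. Every local controller has ratio at least $K_*$.*

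*Proof.* *Step 1: Well-posedness.* The function $y-z=w$ does not depend on the control. With $\psi=w-\operatorname{sat}_{\kappa t}w$, the feedback reads $u\in-\operatorname{sign}(y-\psi)$. For a fixed input this is a nonincreasing pointwise law, so Lemma III.2 applies.

*Step 2: Settling time.* On $\{\pm z>\kappa t\}$ we have $u=\mp1$. Hence $|z|\le\kappa t$ by Lemma III.1(1).

Let $T$ satisfy (3), and put $\Upsilon(t)=(1-\delta)(K_*T-t)^+$. The identity $K_*-1/K_*=2m$ is equivalent to $(1-\delta)(K_*-1)=1+\kappa$. Thus
$$|y(T)|\le(1+\kappa)T=\Upsilon(T).$$
For $t\ge T$ we have $|w(t)|\le T+\delta(t-T)$, and so
$$
|\psi|=(|w|-\kappa t)^+\le(1-\delta)(T-t/K_*)^+\le\Upsilon(t).
$$
Consequently $u=\mp1$ on $\{\pm y>\Upsilon\}$, and $\mathcal L(\pm y-\Upsilon)\le0$ there. Lemma III.1(1) gives $|y|\le\Upsilon$ for $t\ge T$. Hence $y(t)=0$ for $t\ge K_*T$. Taking $T=T^*$ proves competitiveness.

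*Step 3: Locality.* Suppose that $|w-\tilde w|\le\alpha$ on $(0,t]\times B(x,r)$. Since the saturation is 1-Lipschitz, $u\le\tilde u$ a.e. in this cylinder where $z-\tilde z>\alpha$. Lemma III.1(2) and symmetry give
$$
|z(t,x)-\tilde z(t,x)|\le\alpha+4nt^2/r^2 .
$$
For $\alpha=e^{-r/t}$, the right-hand side is $o(t)$ as $t\to0$.

*Step 4: A reference input.* Now take any local $K$-competitive controller, with $K\ge1$. Fix $\eta>0$ and put
$$
k=\delta+\frac{1-\delta}K,\qquad\tau=1+\eta,\qquad T=K(1+2\eta).
$$
Choose $R$ with $2n(1+T)T/R^2\le\eta$. On $\Omega_\ell$, consider the input
$$\tilde y_0=-\frac{1-\delta}{K}\chi_\ell,\qquad \tilde f\equiv-\delta .$$
The admissible control $\delta+(1-\delta)S(t)\chi_\ell$ steers it to zero at time $1/K$. The controller must therefore produce $\tilde y(1)=0$. By (4), for small $\ell$,
$$
\tilde z(1)=-\tilde w(1)\ge k-\eta\qquad\text{on }B_R. \tag{16}
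$$

*Step 5: An input that imitates it.* Take $h$ from Lemma III.3(2) with $p=1$, $s=1$ and $s'=\tau$. Set
$$
y_0=(1+\delta)\tau\chi_\ell-\beta h_0,\qquad\beta=(1+\delta)\tau+\frac{1-\delta}K,
$$
with $f=-\delta$ on $(0,\tau)$ and $f=\delta$ afterward. By (5), $T^*\le1+2\eta$ for small $\ell$. Hence $y(T)=0$.

For $t\le1$ we have $w-\tilde w=\beta\,(S(t)\chi_\ell-h)$. Comparison on $[0,1]\times B_{r_0/\ell}$ gives
$$
0\le1-S(t)\chi_\ell\le\Big(\frac2{2-t}\Big)^{n/2}\exp\Big(\frac{|x|^2}{4(2-t)}-\frac{r_0^2}{8\ell^2}\Big),
$$
because the right-hand side is caloric and at least $1$ on the lateral boundary. Combining this with (6), we find a fixed $r\in(0,r_0/2)$ such that, for all small $\ell$,
$$
|w-\tilde w|\le e^{-r/\ell^2}\qquad\text{on }[0,1]\times B_{2r/\ell}.
$$
Apply Definition 3 in the original variables, at time $\ell^2$ and at the points of $B_{\ell R}$. For small $\ell$ it gives $|z(1)-\tilde z(1)|\le\eta$ on $B_R$. By (16), $z(1)\ge k-2\eta$ on $B_R$.

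The function $k-2\eta-(t-1)-z$ is at most $1+T$ on $[1,T]$, and its image under $\mathcal L$ is $-1-u\le0$. Lemma III.1(2) yields
$$
z(T,0)\ge k-3\eta-(T-1).
$$
By (4) and (6), $w(T,0)\to\tau+\delta(T-\tau)$ as $\ell\to0$. Since $w(T,0)+z(T,0)=0$, letting $\ell\to0$ and then $\eta\to0$ gives
$$
(1-\delta)(K-1)\ge1+\delta+\frac{1-\delta}K .
$$
This is $K-1/K\ge2m$, that is, $K\ge K_*$. ∎

### F. Application: Two-sided settling time estimates

The upper bounds above use only (3). Hence, for every input, the settling time of the sign feedback satisfies
$$
\widehat T\le T^*\le T_0\le(1+2m)\widehat T,\qquad\widehat T=\min\{t\ge0:\|w(t)\|_\infty\le t\}.
$$
Up to a fixed factor, it can therefore be read off from the uncontrolled linear equation.

For example, let $\Omega$ be an interval of length one, let $\delta=0$, and let $y_0$ be its $j$-th Dirichlet eigenfunction, with $\|y_0\|_\infty=1$ and eigenvalue $\lambda=j^2\pi^2$. Then $\widehat T$ solves $\widehat Te^{\lambda\widehat T}=1$, so $\widehat T\sim\lambda^{-1}\log\lambda$ as $j\to\infty$. The sign feedback settles between $\widehat T$ and $3\widehat T$, and (15) settles by $(1+\sqrt2)\widehat T$. Estimate (2), used at $s=0$, gives the bound $1$ for every $j$.

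## IV. Conclusions

For the heat equation with a bounded control on the whole domain, we have found the best worst-case ratio of settling time to minimal time in three classes of strategies.

| Class | Best ratio | Value at $\delta=0$ | Attained by |
|---|---|---|---|
| Pointwise laws (Definition 2) | $1+2m$ | $3$ | the sign feedback |
| Local controllers (Definition 3) | $m+\sqrt{m^2+1}$ | $1+\sqrt2$ | the feedback (15) |
| Sign feedback after an input-dependent wait | $1+m$ | $2$ | $\theta=\widehat T$ |

The constants depend neither on the domain nor on the dimension. The lower bounds use short time scales and allow initial states of either sign. The sharp ratios for nonnegative initial states, and for boundary control, are not determined here.
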